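\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{oss}{Remark}[section]

\def\R{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of a Spectral Method for Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof that SVTD, the moment decomposition algorithm of Ruffini, Casanellas and Gavald\`a, is exact on exact moments and stable on perturbed ones. Both facts are read from one matrix identity, and no perturbation theorem for singular vectors or pseudoinverses is invoked. The resulting error bound is explicit and sharper than the original: the gaps between the nonzero eigenvalues of the second moment disappear, and the separation of the selected feature matters only at second order. We also identify a rank condition and a conditioning factor that the original statements leave implicit, and show that both are necessary.
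\end{abstract}

\section{Introduction}

A latent variable model explains observed features through a hidden state. For many such models the first three moments can be arranged into symmetric tensors of low rank, and the parameters are found by decomposing them \citep{Tensor}. One family of methods does so by diagonalizing a random combination of the slices of the third moment \citep{AHK,LDA,HK}.

\citet{RCG}, whose preprint we call RCG, proposed a deterministic method of this kind, \emph{Singular Value based Tensor Decomposition} (SVTD). Their main result has two parts: SVTD recovers the parameters from exact moments (RCG, Theorem 4.1), and its error is controlled by the error in the moments (RCG, Theorem 5.1).\footnote{All statements about RCG refer to the preprint. A journal version appeared as \citet{RCG18}; we have not been able to compare with its full text.}

SVTD deletes feature $i$ before it whitens slice $i$, so each slice has its own whitening matrix, and one must show that all these matrices lead to the same basis. For exact moments, RCG do this with the Sherman--Morrison formula. For perturbed moments, they follow the error through each matrix that the algorithm computes. This takes four external perturbation bounds: one for singular values, the eigenvector bound of \citet{YWS}, one for pseudoinverses and one for singular vectors. It also takes an auxiliary lemma and a corollary. Neighbouring algorithms have better analyses \citep{HK,HKP}, from which we borrow two ideas; Remark \ref{oss:alt} gives the details.

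This paper contributes the following.
\begin{itemize}
\item We prove both theorems from one identity, multiplied on the left in two ways. The first product gives an orthogonal matrix, and the second shows that this matrix serves all the slices. The only outside tools are textbook properties of the singular value decomposition (SVD).
\item RCG ask whether the two gap parameters can be removed from their bound. Our proof removes one entirely and moves the other to the second-order term, where it is needed.
\item As printed, the two theorems omit a rank hypothesis that their proofs use, and the second omits the norm of a pseudoinverse from its constants. We show that the statements fail without these (Remarks \ref{oss:rank} and \ref{oss:sharp}). In particular, we prove exact recovery for every row of a topic matrix for which it is true.
\end{itemize}

Section \ref{sec:model} fixes the model. Section \ref{sec:core} recalls the algorithm and proves exact recovery. Section \ref{sec:pert} states the perturbation theorem, whose complete proof is in the Appendix, and Section \ref{sec:concl} concludes.

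\section{The Single Topic Model}\label{sec:model}

There are $n$ features (words) and $k<n$ hidden states (topics). Topic $j$ has weight $\omega_j>0$ and emits word $i$ with probability $\mu_{i,j}$. Let $\Omega=(\omega_1,\dots,\omega_k)'$, where a prime denotes transposition, and let $M=(\mu_{i,j})\in\R^{n\times k}$ have columns $\mu_j$ and rows $m_i$. The moments are
\[
M_1=M\Omega,\qquad M_2=\sum_{j=1}^k\omega_j\,\mu_j\otimes\mu_j,\qquad
M_3=\sum_{j=1}^k\omega_j\,\mu_j\otimes\mu_j\otimes\mu_j .
\]
Our two theorems use only these formulas and the nonnegativity of one selected row of $M$. They therefore apply to any model whose moments can be put in this form, such as Latent Dirichlet Allocation. The way the moments are estimated plays no role.

\section{The Core Algorithm}\label{sec:core}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^\star$ for the pseudoinverse of $X$. If $X$ has full column rank, then $X^\star=(X'X)^{-1}X'$ is a left inverse of $X$, and $1/\|X^\star\|$ is the least singular value of $X$.

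\begin{defi}[Notation]
Put $A=M\diag(\Omega)^{1/2}$ and $D_i=\diag(m_i)$. On the letters $A$, $E$ and $Z$, a subscript $i$ means that row $i$ is deleted. Let $M_{2,i}$ and $M_{3,i}$ be obtained from $M_2$ and from the $i$-th slice of $M_3$ by deleting row and column $i$, so that
\[
M_2=AA',\qquad M_{2,i}=A_iA_i',\qquad M_{3,i}=A_iD_iA_i'.
\]
Let $s_i$ be the $k$-th largest eigenvalue of $M_{2,i}$. Feature $i$ is \emph{removable} if $s_i>0$, that is, if $M_{2,i}$ has rank $k$.
\end{defi}

\begin{algorithm}[h]
\caption{SVTD \citep{RCG}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $M_1,M_2,M_3$, the rank $k$ and a feature $r$
\STATE Factor $M_2=EE'$ with $E\in\R^{n\times k}$.
\STATE For each feature $i$, form $H_i=E_i^\star M_{3,i}(E_i^\star)'$.
\STATE Take an SVD of $H_r$. Return its singular values, in decreasing order, as row $r$, and let $Q$ be its matrix of left singular vectors.
\STATE For $i\ne r$, return the diagonal of $Q'H_iQ$ as row $i$.
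\STATE Return the solution $\Omega$ of $M_1=M\Omega$, where $M$ has the rows just found.
\end{algorithmic}
\end{algorithm}

The moments do not depend on how the topics are numbered. When the entries of $m_r$ are distinct, we number the topics so that
\[
\mu_{r,1}>\dots>\mu_{r,k}\ge0 .
\]

\begin{teo}\label{teo:exact}
Let $r$ be a removable feature such that $m_r$ has distinct entries. Then SVTD returns $m_i$ for every removable $i$. If all the features are removable, it returns $(M,\Omega)$.
\end{teo}

\begin{proof}
Since $A_r$ has rank $k$, so does $A$. Put $O=(A^\star E)'$. Multiplying $EE'=AA'$ on the right by $(A^\star)'$ gives
\begin{equation}\label{eq:exact}
EO=A .
\end{equation}
Multiply \eqref{eq:exact} on the left by $A^\star$: this gives $O'O=I$. For a removable $i$, delete row $i$ of \eqref{eq:exact}, note that $E_i$ has rank $k$, and multiply on the left by $E_i^\star$: this gives $O=E_i^\star A_i$. Hence
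\[
H_i=OD_iO' .
\]
The eigenvalues of $H_rH_r'=OD_r^2O'$ are simple, so step 3 returns $m_r$, and $Q$ equals $O$ up to the signs of its columns. Thus $Q'H_iQ=D_i$. Finally, $M$ has rank $k$, so $M_1=M\Omega$ determines $\Omega$.
\end{proof}

\begin{oss}[On the rank hypothesis]\label{oss:rank}
Theorem 4.1 of RCG assumes that $M_{2,r}$ and $M_{3,r}$ have rank $k$. We did not need the second condition. On the other hand, RCG use $E_i^\star=(E_i'E_i)^{-1}E_i'$ for every $i$, which presupposes that every feature is removable.

Using the general pseudoinverse does not avoid this. Suppose that $M\ge0$ has rank $k$ and that $i$ is not removable. Then $\ker A_i$ is spanned by a unit vector $z$. From $E_i=A_iO'$ we get $E_i^\star A_i=O(I-zz')$, so
\[
\tr H_i=\tr D_i-z'D_iz .
\]
As $Az\neq0$ and $A_iz=0$, some product $\mu_{i,j}z_j$ is nonzero, and so $z'D_iz>0$. The row returned in step 4 sums to $\tr H_i$ and is therefore wrong. This happens for
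\begin{equation}\label{eq:example}
M=\begin{pmatrix}1/4&1/8\\ 1/4&1/8\\ 1/2&3/4\end{pmatrix},\qquad r=1,\quad i=3,
\end{equation}
with any positive weights, although the printed hypotheses of both theorems of RCG hold.

Such rows can be recovered by not deleting anything in step 2. Our two theorems and their proofs hold for that variant, with every $s_i$ replaced by the $k$-th largest eigenvalue of $M_2$.
\end{oss}

\section{Perturbation Analysis}\label{sec:pert}

Suppose now that we have only estimates $\tilde M_1,\tilde M_2,\tilde M_3$, which need not be symmetric, positive semidefinite or of low rank. Algorithm 2 of RCG replaces step 1 by
\[
\tilde E=US^{1/2},\qquad\text{where $USV'$ is an SVD of $\tilde M_2$ truncated to its $k$ leading terms,}
\]
and runs the other steps unchanged. We write $\tilde H_i$ and $\tilde Q$ for the matrices it computes, and $\tilde m_i=(\tilde\mu_{i,1},\dots,\tilde\mu_{i,k})$ for the rows it returns.

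\begin{teo}\label{teo:pert}
Let $r$ be a removable feature with $\alpha_r=\min_{j\ne l}|\mu_{r,j}-\mu_{r,l}|>0$. With $i$ ranging over the removable features, define
\[
K_i=\frac{3+36\|m_i\|_\infty}{s_i},\qquad
\gamma(M,\Omega)=\min\Big\{\frac{\alpha_r}{2K_r},\ \min_i\frac{s_i}{8}\Big\}.
\]
If $\|\tilde M_2-M_2\|_F\le\epsilon$ and $\|\tilde M_3-M_3\|_F\le\epsilon$ with $\epsilon<\gamma(M,\Omega)$, then, for every removable $i$,
\begin{equation}\label{eq:main}
\|\tilde m_i-m_i\|\le K_i\,\epsilon+8\|m_i\|_\infty\Big(\frac{K_r\,\epsilon}{\alpha_r}\Big)^2 .
\end{equation}
\end{teo}

In a topic model $\|m_i\|_\infty\le1$, so $K_i\le39/s_i$.

\begin{oss}[Recovering the original bound]
Theorem 5.1 of RCG asserts that, for $\epsilon$ below a threshold depending on $(M,\Omega)$, the error in row $i$ is at most
\[
C_1\epsilon+\sqrt k\,\frac{\epsilon}{\alpha_r}\Big(C_2+\frac{C_3}{\alpha_{M_2}}\Big)+O(\sqrt k\,C_4\epsilon^2).
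\]
Here $\alpha_{M_2}$ is the least gap among the $k+1$ largest squared singular values of $M_2$, and $C_1,C_2,C_3$ are polynomials in the norms of the exact matrices. Since $K_r\epsilon/\alpha_r<1/2$, inequality \eqref{eq:main} gives this bound with
\[
C_1=K_i,\qquad C_2=4\|m_i\|_\infty K_r,\qquad C_3=C_4=0,
\]
without the factor $\sqrt k$ and without assuming $\alpha_{M_2}>0$. If we also require $\epsilon\le\alpha_r^2/(s_iK_r^2)$, the whole error is at most $2K_i\epsilon$. These constants are polynomially bounded, because
\[
1/s_i=\|E_i^\star\|^2\le\|E_i^\star\|_F^2,\qquad
\|m_i\|_\infty=\|H_i\|\le\|E_i^\star\|_F^2\,\|M_{3,i}\|_F .
\]
\end{oss}

\begin{oss}[On the two terms of the bound]\label{oss:sharp}
The statement in RCG lists only $\|E_i\|_F$, $\|O\|_F$ and $\|M_{3,i}\|_F$ as arguments of $C_1,C_2,C_3$, while its proof also uses norms of pseudoinverses. The factor $1/s_i=\|E_i^\star\|^2$ is indeed unavoidable. Take a removable $i\ne r$ and a unit eigenvector of $M_{2,i}$ for $s_i$, and pad it with a zero in position $i$ to get $u\in\R^n$. Keep $\tilde M_2=M_2$ and let
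\[
\tilde M_3=M_3+t\,(e_i\otimes u\otimes u+u\otimes e_i\otimes u+u\otimes u\otimes e_i),
\]
where $e_i$ is the $i$-th coordinate vector and $t>0$. This perturbation has norm $\sqrt3\,t$ and increases $\tr H_i$ by $t/s_i$. Hence $\|\tilde m_i-m_i\|\ge t/(\sqrt k\,s_i)$. Near example \eqref{eq:example}, $s_3$ takes arbitrarily small positive values, while the three listed norms, $1/\alpha_r$ and $1/\alpha_{M_2}$ stay bounded.

A term of order $(\epsilon/\alpha_r)^2$ is also needed in Theorem \ref{teo:pert}. Take $k=2$ and change only the $r$-th slice, by conjugating $D_r$ in $M_{3,r}=A_rD_rA_r'$ with a rotation of angle $\theta$. This perturbation has norm at most $\sqrt2\,\|M_2\|\,\alpha_r|\sin\theta|$. For each removable $i\ne r$, it moves both entries of row $i$ by $|\mu_{i,1}-\mu_{i,2}|\sin^2\theta$.
\end{oss}

\begin{oss}[Alternative proofs]\label{oss:alt}
Without row deletion, Theorem \ref{teo:exact} is the standard whitening argument, which is already short; see \citet{LDA} and \citet[Theorem 2]{HK}. The advantage of writing it as \eqref{eq:exact} is that this identity survives both the deletion of a row and the addition of noise. The main saving is in Theorem \ref{teo:pert}.

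Two ideas in that proof are known. The first is to let the reference basis depend on the perturbed data, through a polar factor. This is how \citet{HK} and \citet[Lemma 4]{CL} avoid the eigenvalue gaps of $M_2$. They treat other algorithms, with a single whitening matrix, and bound in turn the errors of whitening, of decomposition and of undoing the whitening. The second idea is that the error of a Rayleigh quotient is quadratic in the error of the eigenvector. \citet[Lemma 4.1]{HKP} use this to bound joint eigenvalues with no gap in the first-order term. They start from a family that is already close to a commuting one, expand its invariant subspaces, and obtain an unspecified $O(\epsilon^2)$ remainder.

A proof assembled from these works would still have to compare the $n$ whitening matrices of SVTD with each other. In ours, identity \eqref{eq:key} does this together with the whitening estimate, and the single sum \eqref{eq:sum} both matches the topics and bounds the remainder. The weights in that sum are the device of \citet{HW}, and dividing it by the gap is the elementary case of the argument of \citet{DK}. Lemma \ref{lem:abs} is a case of an inequality of \citet{AY}, refined by \citet{Kit}. We prove all of these steps directly.
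\end{oss}

\section{Conclusion and Future Work}\label{sec:concl}

Exactness and stability of SVTD both follow from multiplying the two factorizations of $M_2$ by $(A^\star)'$. To first order, the error bound for row $i$ depends only on $s_i$ and on the size of that row, and not on the selected feature. The second-order term suggests choosing $r$ to maximize $\alpha_r/K_r$ rather than $\alpha_r$ alone. We have not tested whether this helps on real corpora.

\appendix
\section*{Appendix}
\section{Proofs for Section \ref{sec:pert}}

We use three textbook properties of the SVD.
\begin{enumerate}
\item[(a)] The SVD of a matrix, truncated to $k$ terms, is a nearest matrix of rank at most $k$ in Frobenius norm \citep{EY}.
\item[(b)] Every square matrix $Y$ can be written as $O(Y'Y)^{1/2}$ with $O$ orthogonal.
\item[(c)] If $\|Xx\|\ge c\|x\|$ on a subspace of dimension $k$, then the $k$-th singular value of $X$ is at least $c$.
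\end{enumerate}
SVTD discards the right singular vectors in both of its SVDs. Lemma \ref{lem:abs}, proved at the end, says that this costs at most a factor $\sqrt2$.

\subsection{Proof of Theorem \ref{teo:pert}}

Throughout, $i$ is any removable feature, possibly $r$.

\subsubsection*{Perturbations on $\tilde H_i$}

Let $G=\tilde E\tilde E'-AA'=USU'-M_2$. Since $M_2$ has rank $k$, (a) shows that $USV'$ is within $\epsilon$ of $\tilde M_2$, and so within $2\epsilon$ of $M_2$. By Lemma \ref{lem:abs}, $\|G\|_F\le3\epsilon$.

For a unit vector $y\in\R^k$ we have $\|Ay\|^2\ge\|A_iy\|^2\ge s_i$. For a unit vector $x$ in the range of $A_i$ we have $\|\tilde E_i'x\|^2\ge\|A_i'x\|^2-3\epsilon\ge s_i/2$. By (c), both $A$ and $\tilde E_i$ have rank $k$, and
\[
\|A^\star\|^2\le1/s_i,\qquad \|\tilde E_i^\star\|^2\le2/s_i .
\]

We now repeat the proof of Theorem \ref{teo:exact}. Put $Y=(A^\star\tilde E)'$ and $Z=G(A^\star)'$, so that $\|Z\|_F\le3\epsilon/\sqrt{s_i}$. Multiplying $\tilde E\tilde E'=AA'+G$ on the right by $(A^\star)'$ gives
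\begin{equation}\label{eq:key}
\tilde EY=A+Z .
\end{equation}
Multiply \eqref{eq:key} on the left by $A^\star$; separately, delete its row $i$ and multiply on the left by $\tilde E_i^\star$. With $W=\tilde E_i^\star A_i$, the two results are
\[
Y'Y=I+A^\star Z,\qquad Y=W+\tilde E_i^\star Z_i .
\]
Write $Y=O(Y'Y)^{1/2}$ as in (b). \emph{The orthogonal matrix $O$ does not depend on $i$.} Since $|t-1|\le|t^2-1|$ for $t\ge0$, we have $\|Y-O\|_F\le\|Y'Y-I\|_F$. Therefore
\[
\|W-O\|_F\le\big(\|A^\star\|+\|\tilde E_i^\star\|\big)\|Z\|_F\le\frac{3(1+\sqrt2)\,\epsilon}{s_i}\le\frac{8\epsilon}{s_i}\le1,
\]
and in particular $\|W\|\le2$. From
\[
\tilde H_i-OD_iO'=(W-O)D_iW'+OD_i(W-O)'+\tilde E_i^\star(\tilde M_{3,i}-M_{3,i})(\tilde E_i^\star)'
\]
we conclude that
\begin{equation}\label{eq:H}
\|\tilde H_i-OD_iO'\|_F\le\big(16\|m_i\|_\infty+8\|m_i\|_\infty+2\big)\frac{\epsilon}{s_i}=\frac23K_i\epsilon .
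\end{equation}

\subsubsection*{Perturbations on $\tilde m_i$}

Let $T_r=\diag(\tilde m_r)$, and $T_i=\tilde Q'\tilde H_i\tilde Q$ for $i\ne r$, so that $\tilde m_i$ is always the diagonal of $T_i$. The orthogonal matrix $R=\tilde Q'O$ satisfies
\begin{equation}\label{eq:T}
\|T_i-RD_iR'\|_F\le K_i\epsilon .
\end{equation}
For $i\ne r$ this is \eqref{eq:H} conjugated by $\tilde Q$. For $i=r$, first apply Lemma \ref{lem:abs} to the SVD of $\tilde H_r$ with $P=OD_rO'$, and use $\frac23\sqrt2<1$.

Take $i=r$ in \eqref{eq:T} and multiply on the right by $R$. As $T_r$ and $D_r$ are diagonal,
\begin{equation}\label{eq:sum}
\sum_{j,l}R_{jl}^2\,(\tilde\mu_{r,j}-\mu_{r,l})^2=\|T_rR-RD_r\|_F^2\le(K_r\epsilon)^2<(\alpha_r/2)^2 .
\end{equation}
The weights $R_{jl}^2$ sum to $1$ along every row and every column. So, for each $l$, the open interval of radius $\alpha_r/2$ around $\mu_{r,l}$ contains some $\tilde\mu_{r,j}$. These $k$ intervals are disjoint, so each contains exactly one of the $k$ values. As both lists are decreasing, the $l$-th interval contains $\tilde\mu_{r,l}$. Hence $|\tilde\mu_{r,j}-\mu_{r,l}|\ge\alpha_r/2$ whenever $j\ne l$, and \eqref{eq:sum} yields
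\[
\sum_{j,l:\,j\ne l}R_{jl}^2\le\Big(\frac{2K_r\epsilon}{\alpha_r}\Big)^2 .
\]
Finally,
\[
(RD_iR')_{jj}-\mu_{i,j}=\sum_{l:\,l\ne j}R_{jl}^2\,(\mu_{i,l}-\mu_{i,j}).
\]
Summing absolute values over $j$, the diagonal of $RD_iR'$ is within $2\|m_i\|_\infty(2K_r\epsilon/\alpha_r)^2$ of $m_i$ in the $\ell_1$ norm, and so in the Euclidean norm. By \eqref{eq:T}, the same diagonal is within $K_i\epsilon$ of $\tilde m_i$. This proves \eqref{eq:main}. \qed

\begin{lemma}\label{lem:abs}
Let $U,V\in\R^{d\times k}$ have orthonormal columns, let $S\in\R^{k\times k}$ be diagonal and nonnegative, and let $P\in\R^{d\times d}$ be symmetric positive semidefinite. Then
\[
\|USU'-P\|_F\le\sqrt2\,\|USV'-P\|_F .
\]
\end{lemma}

\begin{proof}
The matrices $USU'$, $VSV'$ and $USV'$ have the same Frobenius norm, so expanding the squares gives
\[
2\|USV'-P\|_F^2-\|USU'-P\|_F^2-\|VSV'-P\|_F^2=2\tr\big(P\,(U-V)S(U-V)'\big).
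\]
The trace of a product of two positive semidefinite matrices is nonnegative.
\end{proof}

\end{document}
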